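# Fusing Deep Group-and-Shuffle Orthogonal Adapters: Short Paths for Three Factors, PSPACE-Hardness for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian fusion combines two adapters by moving along a short curve inside their structured class. For Group-and-Shuffle ($\mathcal{GS}$) orthogonal adapters, such curves have been studied for products of two block-diagonal factors. We ask how deep the product can be before short curves cease to exist, and show that the answer is three. With at most three factors, for arbitrary block sizes and permutations, any two $N\times N$ adapters $A,B$ in one connected component are joined inside the class by a path of length $O(N^8)\|A-B\|_F$. With four factors, no bound of the form $f(N)\|A-B\|_F$ holds, even for the perfect shuffle with $b\times b$ blocks, $N=b^2$ and $b\ge61$. On these perfect-shuffle classes, approximating the length of a shortest path within a factor $2^{\mathrm{poly}(N)}$ is PSPACE-hard, even when both factorizations are given. The positive result rests on a convex flow that turns approximate symmetries of a matrix into exact ones. The negative results encode Boolean formulas in the second-order geometry of the class.

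## 1. Introduction

Orthogonal fine-tuning multiplies pretrained weights by a structured orthogonal matrix. The $\mathcal{GS}$ parametrization [6] builds this matrix from block-diagonal factors and fixed permutations, and more factors give a more expressive adapter.

OrthoFuse [1] merges such adapters geometrically. Its authors prove that two-factor adapters form a manifold, and they interpolate between a concept and a style along a block-wise geodesic. They also define the classes with $m$ factors, but their geometric results stop at $m=2$. Deeper classes arise naturally: the product of two adapters, a merging baseline in [1], already has four factors.

Any extension of geodesic fusion depends on a basic question. *If two adapters are close as matrices, can one be deformed into the other by a short path that keeps the structure?* If not, every continuous fusion rule inside the class must make a long detour, however it aligns the factors.

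We show that the answer changes between three and four factors. Our contributions are as follows:

- For at most three factors, intrinsic and Frobenius distances agree up to $O(N^8)$ on each connected component, for all block sizes and permutations. Some polynomial factor is necessary.
- For four factors, with specially chosen permutations and unequal blocks, two adapters can be exponentially close as matrices and a constant apart intrinsically.
- For four factors with the perfect shuffle and $N=b^2$, the ratio of the two distances is unbounded for each fixed $b\ge61$. This includes the layer width $4096$.
- On the same perfect-shuffle family, approximating the intrinsic distance within $2^{\mathrm{poly}(N)}$ is PSPACE-hard.

## 2. Related Work

**Geometry of $\mathcal{GS}$ matrices.** The $\mathcal{GS}$ classes [6] generalize Monarch matrices [3]. Smoothness for two orthogonal factors was proved in [1]. Aliev and Rakhuba [2] then showed that block-wise geodesics are exact for two perfect-shuffle factors whose off-diagonal supports do not overlap. For three factors, they relate the class to the cosine–sine decomposition and show that an orthogonal product can be written with orthogonal blocks. We know of no earlier comparison of the two distances for general three-factor or four-factor classes.

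**Intrinsic versus Frobenius distance.** A set on which the two distances are comparable is called Lipschitz normally embedded. Kerner, Pedersen and Ruas [9] proved this property for matrices of bounded rank. Mataigne, Absil and Miolane [10] gave explicit bounds for Stiefel manifolds. Compact connected smooth submanifolds always have the property. Our classes need not be smooth, and we also control the dependence on dimension.

**Difficulty of finding paths.** Wang and Lim [13] showed that the Stiefel geodesic distance has no closed form. PSPACE-hardness of motion planning goes back to Reif [11]. There the obstacles are part of the input. Here the set is fixed by its dimension, and the endpoints alone carry the instance.

**Borrowed ideas.** Our flow is a noncommutative analogue of sum-of-norms clustering [7]. Our first four-factor example uses subrepresentations of a quiver, whose expressive power is known from Reineke's theorem [12]. The hardness proof uses results of Evans [4] and Gopalan et al. [5], stated below.

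## 3. Preliminaries

Throughout, $\|\cdot\|$ is the Frobenius norm, $A[u,v]$ is an entry, $A_{ij}$ is a block, and $[X,Y]=XY-YX$. For skew-symmetric $X$, the Cayley transform
$$\operatorname{Cay}(X)=(I-X/2)^{-1}(I+X/2)=I+X+O(\|X\|^2)$$
is orthogonal. Constants in $O(\cdot)$ are absolute. We write $\tilde O(a)$ for a quantity of norm at most $N^Ca$ with an absolute constant $C$.

### 3.1. Deep $\mathcal{GS}$-orthogonal matrices

**Definition 3.1** ([1, 6]). Fix permutation matrices $P_1,\dots,P_{m-1}$ and the block sizes of each factor. The class $\mathcal A_m$ consists of the $N\times N$ matrices
$$B_mP_{m-1}B_{m-1}\cdots P_1B_1,$$
where each $B_i$ is block-diagonal with orthogonal blocks. Blocks may have different sizes.

We write $\mathcal S_b$ for the class with $m=4$, $N=b^2$, blocks of size $b\times b$, and every $P_i$ equal to the perfect shuffle $P$. This permutation transposes a $b\times b$ array. Thus $P\mathcal S_b$ is exactly the set of products of two adapters of the form $P^\top LPR$.

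A *partition* $\pi$ assigns a label to each coordinate. Let $K(\pi)$ be the group of orthogonal matrices that are block-diagonal with respect to $\pi$. After left multiplication by a fixed permutation, which is an isometry, every class has the form
$$K(\pi_m)\cdots K(\pi_1).\tag{1}$$

### 3.2. Intrinsic distance

Let $d(A,B)$ be the infimum of the Frobenius lengths of paths from $A$ to $B$ inside the class. On a manifold this is the geodesic distance. It is finite on each connected component. Adapters whose blocks all have determinant one, as in Cayley-parametrized training, form one component (Appendix A).

### 3.3. Two combinatorial facts

A *partial Latin square* is a finite set $\Omega$ of cells with row, column and symbol labels $\mathsf r,\mathsf c,\mathsf s$, any two of which determine the cell. It is a *Latin square of order $b$* if it has $b^2$ cells and each label takes $b$ values.

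**Fact 1** ([4]). A partial Latin square with at most $h$ labels of each kind extends to a Latin square of any order $b\ge2h$. The construction uses bipartite matchings and takes polynomial time.

Two satisfying assignments of a formula are *connected* if single-variable flips lead from one to the other through satisfying assignments.

**Fact 2** ([5]). Deciding whether two given satisfying assignments of a 3-CNF formula are connected is PSPACE-complete.

After deleting repeated literals and tautologies, we may assume that each clause has at most three literals, on distinct variables.

## 4. Main Results

### 4.1. Three factors

**Theorem 1.** There is an absolute constant $C$ with the following property. For $m\le3$, any block sizes and permutations, and any $A,B$ in one connected component of $\mathcal A_m$,
$$\|A-B\|\le d(A,B)\le CN^8\|A-B\|.$$

*Proof.* See Appendix C.

In particular, the Frobenius distance approximates $d$ within a polynomial factor. Appendix C also shows that a factor of order $\sqrt N$ is necessary, already for $m=2$.

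The proof uses the fact that a three-factor adapter is characterized by having a symmetry of a prescribed type. A symmetry of $B$ is an approximate symmetry of a nearby $A$. The difficulty is that approximate symmetries can occur at many scales. The following proposition separates them from the remaining directions at polynomial cost.

Let $\mathfrak B$ be the algebra of complex $n\times n$ matrices that are block-diagonal for a fixed partition, and let $\mathfrak h$ be its Hermitian part. For Hermitian $X$, define the real-linear map
$$\partial_XZ=i[X,Z],\qquad Z\in\mathfrak h.$$
A *symmetry* is a composition of the maps $X\mapsto-X$, $X\mapsto\overline X$ and $X\mapsto uXu^*$ with $u\in\mathfrak B$ unitary.

**Proposition 1.** For all Hermitian $X,Y$ and $\tau>0$ there are Hermitian $X',Y'$ such that:

1. $\|X'-X\|,\|Y'-Y\|\le47n^{13/2}\tau$ and $\|X'-Y'\|\le\|X-Y\|$;
2. every symmetry fixing $X$ fixes $X'$, and every symmetry fixing $Y$ fixes $Y'$;
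3. $\partial_{X'}$ has no singular value in $(0,\tau)$.

*Proof.* See Appendix B.

### 4.2. Four factors

**Theorem 2.** There are absolute constants $c,C>0$ such that the following hold.

(a) For every $k\ge2$, some four-factor class with $N=4k+5$ and unequal block sizes contains $A,B$ in one component with
$$\|A-B\|\le C2^{-k},\qquad d(A,B)\ge c.$$

(b) For every $b\ge61$ and $0<\varepsilon\le N^{-C}$, the perfect-shuffle class $\mathcal S_b$ contains $A,B$ in one component with
$$\|A-B\|\le CN\varepsilon^2,\qquad d(A,B)\ge N^{-C}\varepsilon.$$

**Theorem 3.** For every polynomial $q$, approximating $d(A,B)$ on $\mathcal S_b$ within a factor $2^{q(N)}$ is PSPACE-hard. The input consists of $b$ and rational orthogonal factors of two adapters $A,B$ in one component.

Part (a) of Theorem 2 is proved in Appendix D. The other statements follow from one construction.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let $\alpha,\beta$ satisfy a 3-CNF formula with $\ell$ variables, $\ell'$ literal occurrences and $\ell''$ clauses. Put $h=4\ell+4\ell'+\ell''$. For every $b\ge2h+9$ and $0<\varepsilon\le N^{-C}$, there are $A,B$ in one component of $\mathcal S_b$ such that:

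1. $\|A-B\|\le CN\varepsilon^2$;
2. if $\alpha,\beta$ are connected, some path from $A$ to $B$ in $\mathcal S_b$ has length at most $C2^\ell\varepsilon^2$;
3. otherwise, every continuous path from $A$ to $B$ in $\mathcal S_b$ leaves the ball of radius $N^{-C}\varepsilon$ around $A$.

For rational $\varepsilon$, rational factors of $A$ and $B$ can be computed in time polynomial in $N$ and the bit length of $\varepsilon$.

*Proof.* See Appendices E and F.

*Proof of Theorems 2(b) and 3.* The formula $(x\vee\neg y)\wedge(\neg x\vee y)$ has $h=26$, and its two satisfying assignments are not connected. This gives Theorem 2(b).

For Theorem 3, take $b=2h+9$. Choose a rational $\varepsilon\le N^{-C}$ of polynomial bit length with
$$2^{2q(N)}C2^\ell\varepsilon<N^{-C}.$$
An approximation within $2^{q(N)}$ then distinguishes cases 2 and 3, and Fact 2 applies. ∎

**Remark 1.** Repeating the last factor with identity permutations does not change a class. Hence the negative results give examples at every depth $m\ge4$.

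## 5. Conclusion

A short fusion curve between nearby $\mathcal{GS}$-orthogonal adapters is guaranteed for every architecture exactly when there are at most three factors. With four perfect-shuffle factors the guarantee fails, and even a very rough estimate of the shortest length is PSPACE-hard to obtain. Geodesic fusion of deeper adapters therefore needs assumptions on the architecture or the endpoints, or a larger class in which to interpolate.

---

# Supplementary Material

## A. Relabeling and Components

**Lemma 1.** Suppose that, for every $i<m$, each pair of labels occurs equally often under $(\pi_i,\pi_{i+1})$ and $(\pi_i',\pi_{i+1}')$. Let $Q_m,Q_0$ be permutation matrices carrying $\pi_m$ to $\pi'_m$ and $\pi_1$ to $\pi_1'$, respectively. Then
$$K(\pi'_m)\cdots K(\pi'_1)=Q_mK(\pi_m)\cdots K(\pi_1)Q_0^\top.$$
In particular, the classes coincide if $\pi_1=\pi_1'$ and $\pi_m=\pi_m'$.

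*Proof.* For $0<i<m$, choose a permutation $Q_i$ carrying $(\pi_i,\pi_{i+1})$ to $(\pi_i',\pi_{i+1}')$. The map $B_i\mapsto Q_iB_iQ_{i-1}^\top$ is a bijection from $K(\pi_i)$ to $K(\pi_i')$. The inner permutations cancel in the product. ∎

Every matrix in (1) is block-diagonal for the finest common coarsening of $\pi_1,\dots,\pi_m$. Call the blocks of this coarsening *parts*.

**Lemma 2.** Two matrices of (1) lie in one component if and only if their determinants agree on every part. In that case $d(A,B)\le m\pi\sqrt N$.

*Proof.* Necessity follows from continuity. For sufficiency, form a graph on the blocks of all factors, joining blocks of consecutive factors that share a coordinate. Its components correspond to the parts.

Compare factorizations of $A$ and $B$. In each graph component, an even number of blocks have different determinants. Inserting two cancelling sign changes at a shared coordinate flips the determinants at both ends of an edge. Doing so along paths removes all differences.

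Now join corresponding blocks by shortest geodesics, parametrized on $[0,1]$. Each factor moves with speed at most $\pi\sqrt N$. ∎

The same sign changes show that the products with determinant-one blocks form a full component.

## B. Proof of Proposition 1

Fix $0<\eta<\tau$. Put $\Delta_X=\partial_X^*\partial_X$ and
$$\Phi(X)=\operatorname{tr}(\Delta_X+\eta^2I)^{1/2}.$$
The function $F(M)=\operatorname{tr}(M^*M+\eta^2I)^{1/2}$ is the nuclear norm of $M$ stacked on $\eta I$. Hence $F$ and $\Phi$ are convex. Both are analytic, and $\Phi$ is invariant under all symmetries.

We have $\dim\mathfrak h\le n^2$, and the Hilbert–Schmidt norm of $\partial_X$ is at most $\sqrt{2n}\|X\|$. So $\Phi$ is $\sqrt2\,n^{3/2}$-Lipschitz.

Run the flow $\dot X=-\nabla\Phi(X)$ from both $X$ and $Y$. It exists for all times and has speed at most $\sqrt2\,n^{3/2}$. By convexity, it does not increase distances. By uniqueness of solutions, it preserves the fixed set of each symmetry.

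We show that singular values of $\partial_X$ above $\eta$ decrease at a definite rate. The flow is analytic in time. By Rellich's theorem [8], $\Delta_{X(t)}$ therefore has analytic branches of eigenvalues and orthonormal eigenvectors. At a given time, let $\Delta_XZ=\sigma^2Z$ on such a branch, with $\|Z\|=1$ and $\sigma>0$. Put
$$U=i[X,Z],\qquad W=i[U,Z].$$

**Step 1: the derivative is a Hessian.** Differentiate
$$\nabla\Phi(e^{-isZ}Xe^{isZ})=e^{-isZ}\nabla\Phi(X)e^{isZ}$$
at $s=0$. This gives $\nabla^2\Phi(X)U=i[\nabla\Phi(X),Z]$, and therefore
$$\frac{d}{dt}\sigma^2=2\langle U,i[\dot X,Z]\rangle=-2\langle U,\nabla^2\Phi(X)U\rangle.\tag{2}$$

**Step 2: $W$ is orthogonal to the range of $\partial_X$.** Let $\mathbb E$ extract the diagonal blocks, so that $\partial_X^*V=\mathbb E(i[V,X])$. Since $[Z,X]=iU$, the Jacobi identity gives $[[U,Z],X]=[[U,X],Z]$. The map $\mathbb E$ commutes with left and right multiplication by $Z$. Hence
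$$\partial_X^*W=i[\partial_X^*U,Z]=i[\sigma^2Z,Z]=0.$$

**Step 3: the Hessian is bounded below.** Write $\partial_U=E_1+E_2$, where $E_1$ maps into the range of $\partial_X$ and $E_2$ into its orthogonal complement. By Step 2, $E_2Z=W$. Moreover,
$$\Delta_{X+sU}=(\partial_X+sE_1)^*(\partial_X+sE_1)+s^2E_2^*E_2.$$
Differentiate $\Phi(X+sU)$ twice. The contribution of $F(\partial_X+sE_1)$ is nonnegative by convexity, so
$$\langle U,\nabla^2\Phi(X)U\rangle\ge\operatorname{tr}\big((\Delta_X+\eta^2I)^{-1/2}E_2^*E_2\big)\ge\frac{\|W\|^2}{\sqrt{\sigma^2+\eta^2}}.\tag{3}$$

**Step 4: $W$ is not small.** Put $\omega=1/(2n^{3/2})$. For an eigenvalue $z$ of $Z$, obtain $f(z)$ by subtracting from $z$ all gaps of size at most $\omega$ between consecutive eigenvalues up to $z$. On the spectrum, $f$ is $1$-Lipschitz, and $f(z)=f(z')$ whenever $|z-z'|\le\omega$. Consequently
$$|f(z)-f(z')|\le|z-z'|^2/\omega.$$
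Comparing entries in an eigenbasis of $Z$ gives $\|\partial_Xf(Z)\|\le\|W\|/\omega$.

Also $f(Z)\in\mathfrak h$ and $\|f(Z)-Z\|\le n^{3/2}\omega=1/2$. Thus
$$\frac{\sigma^2}{2}\le\langle f(Z),\Delta_XZ\rangle=\langle\partial_Xf(Z),U\rangle\le\frac{\sigma\|W\|}{\omega}.$$
It follows that $\|W\|\ge\sigma/(4n^{3/2})$.

**Step 5: choosing the time.** By (2), (3) and Step 4, every branch is nonincreasing, and
$$\dot\sigma\le-\frac1{32n^3}\qquad\text{while }\sigma\ge\eta.$$
Each branch spends time at most $32n^3\tau$ in $[\eta,\tau]$. There are at most $n^2$ branches, so at some time $t\le33n^5\tau$ none lies in this interval.

The pair $X(t),Y(t)$ satisfies claims 1 and 2. Both claims persist under limits. Let $\eta\to0$ and take a convergent subsequence of these pairs. Singular values are continuous, so the limit also satisfies claim 3. ∎

## C. Proof of Theorem 1

By repeating factors, we may assume the class is $K(\pi_3)K(\pi_2)K(\pi_1)$. Let $\delta=\|A-B\|>0$. We first work in the cone
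$$\mathcal C=\{LMR:\ L\in K(\pi_3),\ R\in K(\pi_1),\ M\text{ any real matrix block-diagonal for }\pi_2\}.$$

Let $\Lambda$ be the diagonal matrix equal to $k$ on the $k$-th block of $\pi_2$. Call
$$S=\operatorname{diag}(L\Lambda L^\top,R^\top\Lambda R),\qquad L\in K(\pi_3),\ R\in K(\pi_1),$$
a *witness*. A real matrix $M$ lies in $\mathcal C$ exactly when
$$\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$$
commutes with some witness. Matrices with a common witness are joined by a segment in $\widehat{\mathcal C}$.

**Opening a gap.** Apply Proposition 1 to $X=\widehat A$ and $Y=\widehat B$, with $n=2N$, the blocks of $\pi_3$ and $\pi_1$, and $\tau=4N\delta$.

Complex conjugation is a symmetry, and so is $X\mapsto-JXJ$ with $J=\operatorname{diag}(I,-I)$. Hence $X'$ and $Y'$ again have the form $\widehat M$ with $M$ real. Conjugation by $e^{isS}$ is a symmetry for every witness $S$, so both matrices keep their witnesses. The segments from $X$ to $X'$ and from $Y$ to $Y'$ therefore lie in $\widehat{\mathcal C}$. Their lengths are $O(N^{15/2}\delta)$.

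**Joining $Y'$ to $X'$.** Let $S$ be a witness of $Y'$. Then
$$\|[X',S]\|=\|[X'-Y',S]\|\le\sqrt2N\delta.$$
Let $S'$ be the orthogonal projection of $S$ onto $\ker\partial_{X'}$. It is real because this kernel is closed under complex conjugation. The gap gives $\|S-S'\|\le\sqrt2/4$.

Put $S_t=(1-t)S+tS'$. Its eigenvalues are within $\sqrt2/4<1/2$ of those of $S$, which are integers. Let
$$Q_k(t)=\frac1{2\pi i}\oint_{|z-k|=1/2}G\,dz,\qquad G=(zI-S_t)^{-1},$$
be the spectral projector for the eigenvalues near $k$. On these contours, $G$ has spectral norm $O(1)$.

Both $[X',S_t]$ and $[X',\dot S_t]$ have norm $O(N\delta)$. The identities $[X',G]=G[X',S_t]G$ and $\dot G=G\dot S_tG$ then give
$$\|\dot Q_k\|=O(1),\qquad\|[X',Q_k]\|+\|[X',\dot Q_k]\|=O(N\delta).$$

The rank of $Q_k(t)$ in each block is constant, so $\sum_kkQ_k(t)$ is a witness for every $t$. Hence the path
$$V(t)=\sum_kQ_k(t)X'Q_k(t)=X'+\sum_kQ_k(t)[X',Q_k(t)]$$
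lies in $\widehat{\mathcal C}$ and has speed $O(N^2\delta)$. It ends at $V(1)=X'$. Its starting point shares the witness $S$ with $Y'$, and $\|V(0)-Y'\|\le\sqrt2\delta$.

Altogether, $A$ and $B$ are joined in $\mathcal C$ by a path of length at most $C_1N^{15/2}\delta$, with $C_1$ absolute.

**Restoring orthogonality.** Suppose this bound is at most $1/2$. Then all singular values along the path are at least $1/2$, so taking orthogonal polar factors at most doubles the length. The polar factor of $LMR$ is $L\operatorname{polar}(M)R$, which belongs to $\mathcal A_3$.

Otherwise, Lemma 2 gives $d(A,B)\le3\pi\sqrt N\le6\pi C_1N^8\delta$. ∎

**A polynomial factor is necessary.** For even $N\ge4$, let $\pi_1,\pi_2$ be the two perfect matchings of an $N$-cycle. Let $B$ be the diagonal sign matrix with $-1$ at two opposite vertices, so $\|I-B\|=\sqrt8$.

As in [1, 2], the product map onto $\mathcal A_2$ is a covering and a local isometry: its stabilizer is finite and the two Lie algebras are orthogonal. A path from $I$ to $B$ lifts to a path from $(I,I)$ to factors whose blocks are all $\pm I_2$. The blocks equal to $-I_2$ form an arc between the two vertices. There are $N/2$ of them, each at distance $\pi\sqrt2$ from $I_2$. Thus $d(I,B)\ge\pi\sqrt N$.

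## D. Proof of Theorem 2(a)

Split the coordinates as $F\oplus E$, where
$$F=F_*\oplus F_0\oplus\dots\oplus F_k,\qquad E=E_0\oplus\dots\oplus E_k.$$
Here $F_*$ is a line and all other summands are planes. Let $\pi_1=\pi_4$ be this decomposition.

Let $\mathsf J$ consist of the first coordinate of each $E_j$, and let $\mathsf O$ consist of the first coordinate of each summand of $F$. Set $\pi_2=\{\mathsf J,\mathsf J^c\}$ and $\pi_3=\{\mathsf O,\mathsf O^c\}$.

The set $K(\pi_3)K(\pi_2)$ consists exactly of the orthogonal matrices that map $\mathbb R^{\mathsf J}$ into $\mathbb R^{\mathsf O^c}$. Every product has this property. Conversely, such a matrix agrees on $\mathbb R^{\mathsf J}$ with an element of $K(\pi_3)$, and the remaining factor lies in $K(\pi_2)$.

Write $A_{ij}$ for the block from $E_j$ to $F_i$. An orthogonal $A$ therefore belongs to $\mathcal A_4$ exactly when there are nonzero $x_j\in E_j$ and $y_i\in F_i$ with
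$$y_i^\top A_{ij}x_j=0\qquad\text{for all }i,j.\tag{4}$$

Put $G=\operatorname{diag}(1,1/2)$ and $\Sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Define $M=M_\pm:E\to F$ by its nonzero blocks:
$$8M_{j,j-1}=I,\qquad 8M_{jj}=G\qquad(1\le j\le k),$$
$$8M_{0,k-1}=I,\qquad 8M_{0k}=G\Sigma,\qquad 8M_{*0}=(\mp2^{-k},\ 1).$$
Its spectral norm is at most $1/2$. The matrices
$$A_\pm=\begin{pmatrix}(I-MM^\top)^{1/2}&M\\-M^\top&(I-M^\top M)^{1/2}\end{pmatrix}$$
are orthogonal with determinant one, and $\|A_+-A_-\|=O(2^{-k})$. They satisfy (4) with $x_j=(1,\pm2^{j-k})^\top$, $y_j\perp x_{j-1}$ for $j\ge1$, and $y_0\perp x_{k-1}$. By Lemma 2, they lie in one component.

Now let $A\in\mathcal A_4$ satisfy $\|A-A_+\|\le c$, for a small absolute $c$. The square blocks listed above remain invertible, and $A_{*0}\ne0$. By (4), $x_0$ spans $\ker A_{*0}$, and $x_j$ is parallel to $A_{jj}^{-1}A_{j,j-1}x_{j-1}$. So the line through $x_k$ is a continuous function of $A$.

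The equations for $y_0$ and $y_k$ also make $x_k$ an eigenvector of
$$A_{kk}^{-1}A_{k,k-1}A_{0,k-1}^{-1}A_{0k}=\Sigma+O(c).$$
Its line is therefore close to the line through $(1,1)$ or the line through $(1,-1)$. It cannot pass continuously from one to the other. Every path from $A_+$ to $A_-$ must leave the ball of radius $c$. ∎

## E. Embedding into the Perfect Shuffle

For a partial Latin square $\Omega$, define a class of matrices on $\mathbb R^\Omega$ by
$$\mathcal L(\Omega)=K(\mathsf s)K(\mathsf c)K(\mathsf r)K(\mathsf s).$$
In $\mathcal S_b$, any two blocks of consecutive factors share exactly one coordinate. By Lemma 1, $\mathcal S_b$ is the class of any Latin square of order $b$, with cells ordered by symbol. We identify cells with their basis vectors.

The next lemma isolates a smaller class inside $\mathcal S_b$, up to a quadratic error.

**Lemma 3.** There is an absolute constant $C_2$ with the following property. Let $\Omega$ have $h$ cells and let $b\ge2h+9$. In polynomial time, one can extend $\Omega$ to a Latin square of order $b$ and construct a rational orthogonal matrix $D$ on the new cells such that $\mathcal L(\Omega)\oplus D\subseteq\mathcal S_b$.

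Moreover, let $\Gamma$ be the projector onto $\mathbb R^\Omega$. If $A\in\mathcal S_b$ and $\|A-I\oplus D\|\le N^{-C_2}$, then
$$\operatorname{dist}\big(A_{\Omega\Omega},\mathcal L(\Omega)\big)\le N^{C_2}\|[\Gamma,A]\|^2.$$

*Proof.* Extend $\Omega$ by Fact 1, and call the new cells *padding*. Use labels $1,\dots,b$, with symbols $1,\dots,9$ absent from $\Omega$. Call symbols $1,\dots,6$ *anchors*. Form a tree on the symbols from the path $1,2,\dots,8$ and the edges $\{8,j\}$ for $j\ge9$.

Define two skew-symmetric matrices supported on the padding. For padding cells $u<v$, set:

- $Y_r[u,v]=\mathsf r(u)$ if they share a row and at least one has an anchor symbol;
- $Y_c[u,v]=1$ if they share a column and their symbols are joined in the tree.

All other entries above the diagonal are zero. Let $Y=Y_r+Y_c$, let $\eta=N^{-C_0}$, and put
$$I\oplus D=\operatorname{Cay}(\eta Y_c)\operatorname{Cay}(\eta Y_r).$$
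The inclusion $\mathcal L(\Omega)\oplus D\subseteq\mathcal S_b$ is immediate. The exponents hidden in $\tilde O$ below do not depend on $C_0$, which we take to be a sufficiently large integer.

Suppose $A=B_4B_3B_2B_1\in K(\mathsf s)K(\mathsf c)K(\mathsf r)K(\mathsf s)$ and $\|A-I\oplus D\|\le\eta^3$. Blocks below are indexed by symbols.

**Step 1: a normal form.** For a cell $w$, put $e_j(w)=B_2[w,v]^2$, where $v$ has symbol $j$ and lies in the row of $w$. Put $f_i(w)=B_3[u,w]^2$, where $u$ has symbol $i$ and lies in the column of $w$. Both $e(w)$ and $f(w)$ are probability vectors.

Each entry of $B_3B_2$ is a single product, and the outer factors preserve block norms. Hence $\|A_{ij}\|^2=\sum_wf_i(w)e_j(w)$. Summing over $i\ne j$ gives
$$\sum_w\big(1-\langle e(w),f(w)\rangle\big)\le\|A-I\|^2=\tilde O(\eta^2).$$
For each $w$, both vectors thus put mass $1-\tilde O(\eta^2)$ on the same symbol. So $B_2$ and $B_3$ are within $\tilde O(\eta)$ of signed permutations $\Pi_2\in K(\mathsf r)$ and $\Pi_3\in K(\mathsf c)$ with $\Pi_3\Pi_2\in K(\mathsf s)$.

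Set
$$g=B_1^\top,\quad U=B_1B_4\Pi_3\Pi_2,\quad T=\Pi_2^\top\Pi_3^\top B_3\Pi_2,\quad W=\Pi_2^\top B_2.$$
Then
$$A=gUTWg^\top,\qquad U,T,W=I+\tilde O(\eta).\tag{5}$$
Here $g,U\in K(\mathsf s)$, $T\in K(\mathsf c')$ and $W\in K(\mathsf r')$, where $\mathsf r',\mathsf c'$ are the labels pulled back by $\Pi_2$. Since $\Pi_3\Pi_2$ preserves symbols, $(\mathsf r',\mathsf c',\mathsf s)$ is again a Latin square.

Call the rows and columns of this new square *lines*, and call two distinct cells *adjacent* if they share a line. For cells with different symbols, (5) gives
$$\eta\,(g^\top Yg)[u,v]=T[u,v]+W[u,v]+\tilde O(\eta^2).\tag{6}$$
In particular, $(g^\top Yg)[u,v]=\tilde O(\eta)$ when such cells are not adjacent.

**Step 2: the padding basis is determined.** For every symbol $j$, there are at least three anchors $i\ne j$ not joined to $j$ in the tree. For these anchors, $Y_{ij}^\top Y_{ij}$ is the same diagonal matrix $\Lambda_j$. Its entries are $\mathsf r(v)^2$ on padding cells and zero on $\Omega$.

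Take distinct cells $v,v'$ of symbol $j$. Exactly two cells are adjacent to both, so one of the three anchors has no such cell. Writing $g_j$ for the $j$-th block of $g$, equation (6) gives
$$(g_j^\top\Lambda_jg_j)[v,v']=\tilde O(\eta).$$
The columns of $g_j$ are therefore approximate eigenvectors of $\Lambda_j$. Distinct eigenvalues differ by at least one, and the nonzero eigenvalues are simple.

Multiply $g$ on the right by a suitable signed permutation in $K(\mathsf s)$, and transform $U,T,W,\mathsf r',\mathsf c'$ accordingly. We may then assume
$$gv=v+\tilde O(\eta)\qquad\text{for every padding cell }v.\tag{7}$$
It follows that $g^\top Yg=Y+\tilde O(\eta)$. By (6), any two cells with $Y[u,v]\ne0$ are adjacent.

**Step 3: rows and columns are determined.** Three pairwise adjacent cells lie on a line. In an original row, the cells with symbols $1$ and $2$ are adjacent to each other and to all other padding cells. So the padding of each original row lies on one line.

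These $b$ lines miss at most $h<b-1$ cells. A collection of $b$ lines misses at least $b-1$ cells unless it is a full parallel family. Hence they form such a family.

Cells joined by $Y_c$ must then share a line of the other family. The matrix $Y_c$ connects the padding of each original column, so the same counting applies to columns. After renaming labels, $(\mathsf r',\mathsf c')$ equals $(\mathsf r,\mathsf c)$ or $(\mathsf c,\mathsf r)$ on the padding.

To exclude the second case, choose a cell $w'$ of symbol $6$. Let $u$ have symbol $9$ in its original row, and let $v$ have symbol $7$ in its original column. In the second case, (6) gives
$$|(TW)[u,v]|=|T[u,w']W[w',v]|\ge\eta^2/2.$$

On the other hand, $Y_{97}=0$, so $A_{97}=\tilde O(\eta^2)$. Let $w$ lie in the original column of $u$ and row of $v$. Using $TW=(gU)^\top Ag$ and (7), we get
$$(TW)[u,v]=D[u,v]+\tilde O(\eta^3)=\eta^2Y_c[u,w]Y_r[w,v]+\tilde O(\eta^3).$$
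The factor $Y_c[u,w]$ vanishes unless $\mathsf s(w)=8$, and $Y_r[w,v]$ vanishes unless $\mathsf s(w)\le6$. This is a contradiction.

The two Latin squares therefore agree on the padding. For any two kinds of labels, the pairs occurring on $\Omega$ are those missing from the padding, so they also agree. By Lemma 1, both labelings define the same class $\mathcal L(\Omega)$.

**Step 4: the factors nearly preserve $\mathbb R^\Omega$.** Put
$$\rho=\|[\Gamma,A]\|,\qquad Z=g^\top\Gamma g-\Gamma,\qquad z=\|Z\|=\|[\Gamma,g]\|,$$
$$\zeta=\|[\Gamma,U]\|+\|[\Gamma,T]\|+\|[\Gamma,W]\|.$$
By (7), $z=\tilde O(\eta)$. Expand $g^\top[\Gamma,A]g=[\Gamma+Z,UTW]$, using $UTW=I+\eta Y+\tilde O(\eta^2)$. This yields
$$[\Gamma,U]+[\Gamma,T]+[\Gamma,W]+\eta[Z,Y]=\tilde O(\rho+\eta\zeta+\eta^2z).\tag{8}$$
The first three terms have disjoint supports. Since $\eta$ is small, $\zeta=\tilde O(\rho+\eta z)$, and the right side of (8) is $\tilde O(\rho+\eta^2z)$.

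Let $v\in\Omega$, and let $w$ be a padding cell with the same symbol. The two cells of symbols $1,2$ in the row of $w$ do not share an $\mathsf r'$-label with $v$. At most one shares its $\mathsf c'$-label. Choose one of them, $u$, that is not adjacent to $v$.

At the entry $[u,v]$, the first three terms of (8) vanish. The matrix $Z$ is block-diagonal by symbol and $Yv=0$, so
$$[Z,Y][u,v]=-Y[u,w]Z[w,v].$$
As $|Y[u,w]|\ge1$, we obtain $(I-\Gamma)Z\Gamma=\tilde O(\rho/\eta+\eta z)$.

Since $\Gamma+Z$ is a projector, $Z=\Gamma Z+Z\Gamma+Z^2$. Hence $\Gamma Z\Gamma$ and $(I-\Gamma)Z(I-\Gamma)$ are $O(z^2)=\tilde O(\eta z)$. Together with the symmetry of $Z$, this gives $z=\tilde O(\rho/\eta)$ and then $\zeta=\tilde O(\rho)$.

**Step 5: taking corners.** Each of the five factors in (5) couples $\Omega$ to the padding by blocks of norm at most $\xi=\tilde O(\rho/\eta)$. So $A_{\Omega\Omega}$ differs from the product of their $\Omega$-corners by $O(\xi^2)$.

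Each corner $F$ satisfies $\|F^\top F-I\|\le\xi^2$. It is thus within $\xi^2$ of an orthogonal matrix with the same block structure. By Step 3, the product of these orthogonal matrices belongs to $\mathcal L(\Omega)$. Taking $C_2$ large completes the proof. ∎

## F. Proof of Proposition 2

### F.1. Encoding the formula

The rows of $\Omega$ are labeled by the variables $v$ and one extra label $0$. An occurrence of $v$ in a clause $\gamma$ is denoted by $o=(\gamma,v)$. The cells are grouped into symbols as follows.

| For each | Symbol space | Cells and their rows |
|---|---|---|
| variable $v$ | plane $H_v$ | $x_v$ in row $v$, $\bar x_v$ in row $0$ |
| variable $v$ | a line | $f_v$ in row $v$ |
| variable $v$ | a line | $\bar f_v$ in row $0$ |
| occurrence $o=(\gamma,v)$ | plane $H_o$ | $x_o$ in row $v$, $\bar x_o$ in row $0$ |
| clause $\gamma$ | $E_\gamma$ | $t_\gamma$ in row $0$, and $z_o$ in row $v$ for each $o=(\gamma,v)$ |
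| clause $\gamma$ | $E'_\gamma$ | $z'_o$ in row $v$ for each $o=(\gamma,v)$ |

The columns are $\{x_v,\bar f_v\}$, $\{\bar x_v,f_v\}$, $\{\bar x_o,z_o\}$, and singletons for all other cells. This is a partial Latin square with $h$ cells.

Identify each $H_v$ and $H_o$ with $\mathbb R^2$ through its basis $(x,\bar x)$. For $\theta\in[0,\pi/2]^\ell$, define rotated bases in all these planes belonging to $v$:
$$x^\theta=\cos\theta_v\,x+\sin\theta_v\,\bar x,\qquad\bar x^\theta=-\sin\theta_v\,x+\cos\theta_v\,\bar x.$$
The value $\theta_v=0$ means true, and $\theta_v=\pi/2$ means false. At intermediate values neither literal of $v$ is true. Call $\theta$ *admissible* if every clause has a true literal.

Put $a_o=\bar x_o$ for a positive occurrence and $a_o=x_o$ for a negative one. The literal is true exactly when $a_o\perp x_o^\theta$. Fix one cell $u_\gamma$ of each $E'_\gamma$. With $a\wedge a'=aa'^\top-a'a^\top$, define
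$$X_1=\sum_{o=(\gamma,v)}(x_o\wedge x_v+\bar x_o\wedge\bar x_v),\qquad X_2=\sum_oa_o\wedge z_o+\sum_\gamma u_\gamma\wedge t_\gamma,$$
$$X_r(\theta)=\sum_v\big(\cos\theta_v\;x_v^\theta\wedge f_v-\sin\theta_v\;\bar f_v\wedge\bar x_v^\theta\big),$$
$$X_c(\theta)=\sum_v\big(\cos\theta_v\;\bar f_v\wedge x_v^\theta-\sin\theta_v\;\bar x_v^\theta\wedge f_v\big).$$
The sum $X_r+X_c=\sum_v(\bar f_v\wedge x_v+x_v\wedge f_v)$ does not depend on $\theta$. Put $X=X_1+X_2+X_r+X_c$ and
$$M(\theta)=\operatorname{Cay}(\varepsilon X_2)\operatorname{Cay}(\varepsilon X_c(\theta))\operatorname{Cay}(\varepsilon X_r(\theta))\operatorname{Cay}(\varepsilon X_1).$$

On the four cells of a variable, the product of the two middle factors is a fixed smooth function of $(\varepsilon,\theta_v)$. Its terms of order zero and one in $\varepsilon$ are independent of $\theta_v$. Taylor expansion gives
$$M(\theta)=I+\varepsilon X+\tilde O(\varepsilon^2),\qquad\|\partial M/\partial\theta_v\|=O(\varepsilon^2),\tag{9}$$
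$$M(\theta)[\bar f_v,f_v]=\varepsilon^2\cos^2\theta_v+O(\varepsilon^3).\tag{10}$$
The assignment is therefore invisible at first order but recorded at second order.

**Lemma 4.** If $\theta$ is admissible, then $M(\theta)\in\mathcal L(\Omega)$.

*Proof.* We may change the orthonormal basis in each symbol space. Use the rotated bases in $H_v$ and $H_o$. In each clause, choose a true occurrence $o^*$, exchange $t_\gamma$ with $z_{o^*}$, and exchange $u_\gamma$ with $z'_{o^*}$.

In the new bases, $X_1$ and $X_r$ act within rows, and $X_c$ acts within columns. The terms of $X_2$ act on mutually orthogonal planes, so $\operatorname{Cay}(\varepsilon X_2)$ is a product of commuting plane rotations. There are three kinds of terms:

- $u_\gamma\wedge t_\gamma$ becomes $z'_{o^*}\wedge z_{o^*}$, which acts within a row.
- $a_{o^*}\wedge z_{o^*}$ becomes $\pm\bar x_{o^*}\wedge t_\gamma$, which acts within row $0$.
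- Every other term generates a rotation of $\operatorname{span}(x_o,\bar x_o,z_o)$. By the Euler-angle decomposition, this is a product of rotations in the planes $(x_o,\bar x_o)$, $(\bar x_o,z_o)$ and $(x_o,z_o)$. These lie within a symbol, a column and a row, respectively.

These pieces and the product $\operatorname{Cay}(\varepsilon X_c)\operatorname{Cay}(\varepsilon X_r)$ use disjoint cells. Together they belong to $K(\mathsf s)K(\mathsf c)K(\mathsf r)$. The remaining factor $\operatorname{Cay}(\varepsilon X_1)$ is absorbed into $K(\mathsf r)$. ∎

For Boolean $\theta$, the changes of basis are signed permutations, and every term of $X_2$ acts within a row or a column. The factors are then explicit, and rational when $\varepsilon$ is rational.

### F.2. Reading an assignment from a nearby matrix

**Lemma 5.** There is an absolute constant $\kappa>0$ with the following property. Suppose $M\in\mathcal L(\Omega)$ satisfies
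$$\|M-I\|\le\kappa,\qquad\|M-I-\varepsilon X\|\le\kappa\varepsilon.$$
Put $s_v=M[\bar f_v,f_v]/\varepsilon^2$. Then every clause has a positive literal with $s_v\ge0.9$ or a negative literal with $s_v\le0.1$.

*Proof.*' Write $M=B_4B_3B_2B_1$. For a cell $w$, put $p(w)=B_1^\top w$ and $q(w)=B_4w$. These give two orthonormal bases of each symbol space, and their signs may be chosen freely. We take both to fix $f_v$ and $\bar f_v$. Define
$$(u\,|\,w)=q(u)^\top Mp(w)=(B_3B_2)[u,w].$$
A row and a column share at most one cell, which has two consequences.

1. If the column of $u$ misses the row of $w$, then $(u\,|\,w)=0$.
2. If $u,u'$ share a column and $w,w'$ share a row, then $(u\,|\,w)(u'\,|\,w')=(u\,|\,w')(u'\,|\,w)$.

For cells of the same symbol, $(u\,|\,w)=q(u)^\top p(w)+O(\kappa)$. For different symbols, $|(u\,|\,w)|\le\kappa$ and
$$(u\,|\,w)=\varepsilon\big(q(u)^\top Xp(w)+O(\kappa)\big).$$

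*Variables.* By property 2,
$$(\bar f_v\,|\,\bar f_v)(x_v\,|\,\bar x_v)=(\bar f_v\,|\,\bar x_v)(x_v\,|\,\bar f_v)=O(\kappa^2).$$
So $q(x_v)$ is nearly orthogonal to $p(\bar x_v)$. With a suitable sign, $q(x_v)=p(x_v)+O(\kappa)$. Property 2 also gives
$$(\bar f_v\,|\,f_v)(x_v\,|\,x_v)=(\bar f_v\,|\,x_v)(x_v\,|\,f_v).$$
Dividing by $\varepsilon^2$, we obtain
$$s_v=\big(x_v^\top p(x_v)\big)^2+O(\kappa).\tag{11}$$

*Occurrences.* The column of $x_o$ misses row $0$, so $(x_o\,|\,\bar x_v)=0$. The block of $X$ from $H_v$ to $H_o$ is the identity. Hence, as vectors of $\mathbb R^2$,
$$q(x_o)=\pm p(x_v)+O(\kappa).\tag{12}$$

*Clauses.* By property 1, $(z'_o\,|\,t_\gamma)=0$ for every occurrence in $\gamma$. The block of $X$ from $E_\gamma$ to $E'_\gamma$ is $u_\gamma t_\gamma^\top$. Thus $t_\gamma^\top p(t_\gamma)=O(\kappa)$. There are at most three occurrences, so one satisfies $|z_o^\top p(t_\gamma)|\ge1/2$.

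For this occurrence, $(x_o\,|\,t_\gamma)=0$, and the relevant block of $X$ is $a_oz_o^\top$. Therefore $q(x_o)^\top a_o=O(\kappa)$. By (11) and (12), $s_v=1+O(\kappa)$ if the literal is positive, and $s_v=O(\kappa)$ if it is negative. ∎

### F.3. Completing the proof

Take $D$ from Lemma 3, regard $\alpha,\beta$ as angle vectors, and set
$$A=M(\alpha)\oplus D,\qquad B=M(\beta)\oplus D.$$
Both belong to $\mathcal S_b$ and have determinant one, so they lie in one component. The constructions in Lemmas 1, 3 and 4 give their factors in polynomial time. Equation (9) gives $\|A-B\|=O(\ell\varepsilon^2)$.

**Connected assignments.** There is a sequence of at most $2^\ell$ flips. During a flip, every clause has a true literal on another variable, because both endpoints satisfy it. We can therefore rotate the flipped variable through admissible $\theta$. By Lemma 4 and (9), the resulting path $M(\theta)\oplus D$ lies in $\mathcal S_b$ and has length $O(2^\ell\varepsilon^2)$.

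**The converse.** Suppose a continuous path $A(t)\in\mathcal S_b$ joins $A$ to $B$ and stays within $\rho=N^{-C}\varepsilon$ of $A$. Since $[\Gamma,A]=0$, we have $\|[\Gamma,A(t)]\|\le\rho$.

Take $C$ sufficiently large. Lemma 3 then applies and gives, for every $t$, a matrix $M_t\in\mathcal L(\Omega)$ with
$$\|M_t-A(t)_{\Omega\Omega}\|\le N^{C_2}\rho^2\le\varepsilon^2/10.$$
By (9),
$$\|M_t-I-\varepsilon X\|\le\rho+\tilde O(\varepsilon^2)\le\kappa\varepsilon,\qquad\|M_t-I\|\le\kappa.$$

Neither $M_t$ nor its factors need depend continuously on $t$, but the functions
$$s_v(t)=A(t)[\bar f_v,f_v]/\varepsilon^2$$
do. By Lemma 5, at every time each clause has a positive literal with $s_v(t)\ge0.8$ or a negative literal with $s_v(t)\le0.2$.

Assign $v$ true if $s_v(t)>3/4$ and false if $s_v(t)<1/4$. Let $F(t)$ be the subcube of Boolean assignments extending these choices. All its members satisfy the formula, so it lies in one connected class of satisfying assignments.

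For $t'$ near $t$, continuity gives $F(t')\subseteq F(t)$. This class is therefore locally constant in $t$, and hence constant. By (10), $F(0)=\{\alpha\}$ and $F(1)=\{\beta\}$. Thus $\alpha$ and $\beta$ are connected. ∎

## G. Limitations

Theorem 1 proves that short paths exist; we do not analyze a numerical algorithm for finding them. The best exponent lies between $1/2$ and $8$ and remains unknown.

For the perfect shuffle, the negative results cover exactly four factors and $N=b^2$. Their extension to greater depth in Remark 1 uses other permutations. They are worst-case statements about specially constructed factors, and the perfect-shuffle examples live at small scales. They do not show that adapters produced by training are hard to merge.
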